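# Multiclass classification from binary classifiers: the exact cost of polling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunrupunthunad, Fakcharoenphol, and Rakthanmanon showed that if the top max-win score among $n$ classes exceeds the next by a constant factor $\alpha>1$, then $O(n\log n)$ comparisons find the winner with high probability. We determine the optimal number of comparisons. For fixed $\alpha<2$ and failure probability $n^{-c}$, the optimal worst-case cost is asymptotic to $cn\ln n/\ln\frac1{\alpha(2-\alpha)}$. The expected cost has a transition at $\alpha=\sqrt2$. Below this value it is given by the same formula with $\alpha^2$ in place of $\alpha$. From this value on it is $\Theta(n)$, even with no error. Our lower bounds hold for all adaptive randomized algorithms.

## 1 Introduction

The MAX-WIN rule runs a binary classifier on every pair of classes and reports the class with the most wins. The algorithm POLL of Bunrupunthunad, Fakcharoenphol, and Rakthanmanon [2] lets each class meet only a few random opponents. Their main theorem says that when the two top scores differ by a factor $\alpha$, POLL agrees with MAX-WIN with probability $1-n^{-c}$ after $O(cn\log n/(\alpha-1)^2)$ comparisons.

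Later work on multi-armed bandits improves the constant, but still gives order $n\log n$ for every fixed $\alpha$. We find the optimal constant, and we show exactly when the logarithm can be removed.

### 1.1 The problem

An *instance* assigns a winner to each pair of $n\ge3$ classes. A *comparison* reveals the result of one such game. Put $m=n-1$, let $s_i$ be the number of games won by class $i$, and let $x_i=s_i/m$. When analyzing algorithms we number the classes so that $s_1\ge s_2\ge\cdots$. For $1<\alpha\le2$, the instance is *$\alpha$-separated* if $s_1\ge\alpha s_2$.

An algorithm knows $\alpha$ and $\delta$. On every $\alpha$-separated instance it must output the top class with probability at least $1-\delta$. Let $Q_{\max}$ be the least possible bound on its number of comparisons, over all runs on such instances. Let $Q_{\exp}$ be the least possible bound on its expected number of comparisons, over all such instances. We write $\Lambda=\ln(1/\delta)$, with $\Lambda=\infty$ if $\delta=0$.

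### 1.2 Our results

For fixed $\alpha$, and $\delta\to0$ with $\Lambda=o(n)$, we prove the following.

| | $1<\alpha<\sqrt2$ | $\sqrt2\le\alpha<2$ |
|---|---|---|
| $Q_{\max}$ | $\sim\dfrac{n\Lambda}{-\ln(\alpha(2-\alpha))}$ | $\sim\dfrac{n\Lambda}{-\ln(\alpha(2-\alpha))}$ |
| $Q_{\exp}$ | $\sim\dfrac{n\Lambda}{-\ln(\alpha^2(2-\alpha^2))}$ | $\Theta(n)$, even for $\delta=0$ |

The three asymptotic entries are cases of one formula. For $0<b<1$ and $0<\lambda\le\infty$, define
$$g(u)=-\tfrac12\ln(1-u^2),\qquad J_b(p)=\int_0^p g\Big(\frac b{1-t}\Big)\,dt,$$
$$\rho(b,\lambda)=\max\{p\in[0,1-b]:J_b(p)\le\lambda\}.$$
Our main result, Theorem 5, is that
$$Q_{\max}\sim\rho(\alpha-1,\Lambda/n)\binom n2,\qquad Q_{\exp}\sim\rho(\alpha^2-1,\Lambda/n)\binom n2,$$
the second for $\alpha$ bounded below $\sqrt2$. It allows exponentially small $\delta$. It also allows $\alpha\to1$, as long as the bound of [2] is $o(n^2)$. The second formula holds even for $\delta=0$, where it gives $(2-\alpha^2)\binom n2$.

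Theorem 7 describes the transition near $\sqrt2$ up to constant factors. It implies that for $\delta=n^{-c}$, a linear expected cost is possible if and only if $\alpha^2\ge2-n^{-\Omega(1)}$.

### 1.3 A note on technique

We couple the polls so that each class meets a uniformly random set of opponents, while almost every comparison serves two polls. The result is used only to form a short list.

The square $\alpha^2$ comes from using the separation twice. The winner has $x_1\ge\alpha/2$, and a candidate's exact score is cheap to compute. If a candidate with $x_v\ge\alpha/2$ is wrong, then $x_1\ge\alpha^2/2$. Such a strong rival is easier to detect, and for $\alpha>\sqrt2$ it cannot exist.

### 1.4 Previous results

Without separation, finding a top class deterministically takes $\binom n2-O(n)$ comparisons [6]. Beretta et al. [1] showed that $\Theta(\ell n)$ comparisons are necessary and sufficient when the winner loses $\ell\ge1$ games. Their bound is quadratic when the winner loses a constant fraction of its games, which separation allows.

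A class facing random opponents is a bandit arm with mean $x_i$. This reduction is standard; see, e.g., [11]. With gap $\Delta$, Median Elimination [5] uses $O(n\Lambda/\Delta^2)$ samples. Hassidim, Kupfer, and Singer [7] reduced this to asymptotically $n\Lambda/(2\Delta^2)$ for $\delta\ge1/n$, with a matching lower bound for elimination algorithms. Here $\Delta=(\alpha-1)/2$, so they obtain $2n\Lambda/(\alpha-1)^2$, the best earlier bound we know. Our worst-case bound is smaller by a factor greater than 2. Our expected bound is smaller by a factor greater than 8 below $\sqrt2$, and by a factor of order $\Lambda$ from $\sqrt2$ on.

Mannor and Tsitsiklis [9] proved an $\Omega(n\Lambda/\Delta^2)$ lower bound for bandits. They also showed that the expected cost, unlike the worst-case cost, drops to $\Theta((n+\Lambda)/\Delta^2)$ if the means are known up to permutation. This is the closest precedent for our gap between $Q_{\max}$ and $Q_{\exp}$. We use their change-of-measure method. Their bounds do not apply directly, since here the scores are unknown, the results are fixed, and each result concerns two classes.

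Several other ideas are borrowed. Screening followed by a more careful second stage appears in the TOP-$k$ heuristic of [2], and it yields sharp constants in [7, 10]. Finding a candidate and then verifying it is the approach of Karnin [8]. Bandits sampled without replacement are studied in [3]. Our coupled polls form the random nearest-neighbour graph of Cooper and Frieze [4].

### 1.5 Organization

Section 2 contains the algorithms and Section 3 the matching lower bounds. Section 4 treats separations close to $\sqrt2$. Section 5 lists what remains open.

## 2 The algorithms and their analysis

Besides standard tail inequalities, we use one known result.

**Theorem 1 (Median Elimination [5])** *Given $k$ distributions on $[0,1]$ and $\Delta,\varepsilon\in(0,1)$, one can select, with probability at least $1-\varepsilon$, a distribution whose mean is within $\Delta$ of the largest. Every run uses $O(k\Delta^{-2}\ln(2/\varepsilon))$ samples.*

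### 2.1 A very clear-cut case

**Lemma 1** *In an $\alpha$-separated instance, $x_1\ge\alpha/2$ and $x_1-x_2\ge(\alpha-1)/2$.*

**Proof:** The first claim is clear if $s_1=m$. Otherwise the other $m$ classes have average score greater than $(nm/2-m)/m=(n-2)/2$. Since $2s_2$ is an integer, $2s_2\ge m$, and so $x_1\ge\alpha/2$. The second claim follows from $x_1-x_2\ge x_1(1-1/\alpha)$. ∎

For a set $S$ of classes, let SELECT$(S,\varepsilon)$ be the cheaper of two procedures. One computes the full score of every member of $S$ and returns the best. The other applies Theorem 1 with $\Delta=(\alpha-1)/4$, sampling a class by comparing it with a uniformly random one of its $m$ opponents. For $\varepsilon=0$ we use the first procedure.

If $S$ contains the winner, SELECT returns it with probability at least $1-\varepsilon$. Its cost is always
$$O\Big(|S|\min\Big\{n,\frac{\ln(2/\varepsilon)}{(\alpha-1)^2}\Big\}\Big).\tag{1}$$

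**Theorem 2** *If $\alpha\ge\sqrt2$, the winner can be found without error using $O(n)$ expected comparisons.*

**Proof:** Let $v=$ SELECT$([n],1/2)$, compute $x_v$, and repeat until $x_v>1/\sqrt2$. Every other class than the winner has $x_i\le1/\alpha\le1/\sqrt2$, so it is rejected. By Lemma 1, $x_1\ge1/\sqrt2$, and the inequality is strict because $x_1$ is rational. Thus each attempt costs $O(n)$ and succeeds with probability at least $1/2$. ∎

### 2.2 Sampling from an urn

In the rest of this section and in Section 3.1, $n\to\infty$, and $\alpha$ and $\delta$ may depend on $n$. We put $b=\alpha-1$ when studying $Q_{\max}$, and $b=\alpha^2-1$ when studying $Q_{\exp}$. We assume
$$\delta\to0,\qquad b^2n/\ln n\to\infty,\qquad \limsup b<1.\tag{A}$$
Fix $\eta\in(0,1/4)$. All claims are for sufficiently large $n$. Implied constants may depend on $\limsup b$, and they depend on $\eta$ only where we write $O_\eta$.

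**Lemma 2** *For any sequence $\lambda\in(0,\infty]$:*

*(a) $\rho(b,\lambda)=\Theta(\min\{1,\lambda/b^2\})$.*

*(b) If $a\sim b$ and $\lambda'=(1+o(1))\lambda$, then $\rho(a,\lambda')\sim\rho(b,\lambda)$.*

*(c) If $\lambda=o(b^2)$, then $\rho(b,\lambda)\sim\lambda/g(b)$.*

**Proof:** The function $g(u)/u^2$ is at least $1/2$. It is bounded and uniformly continuous on any interval $(0,u_0]$ with $u_0<1$. Hence $J_b(p)\ge b^2p/2$, and $J_b(p)=O(b^2p)$ for $p\le(1-b)/2$. This gives (a).

For (b), fix $\varepsilon\in(0,1)$ and put $p=(1-\varepsilon)\rho(b,\lambda)$. Then $p\le1-a$ eventually. Also $b/(1-p)$ is bounded away from 1, so $J_a(p)\sim J_b(p)$. Since $J_b$ is convex and vanishes at 0, we have $J_b(p)\le(1-\varepsilon)\lambda$. Thus $\rho(a,\lambda')\ge p$ eventually. The reverse inequality is symmetric.

In case (c), $p=\rho(b,\lambda)$ tends to 0 by (a), so $\lambda=J_b(p)\sim p\,g(b)$. ∎

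Write $\rho=\rho(b,\Lambda/n)$ and $H=\min\{\Lambda,b^2n\}$. Then $H\to\infty$ and $b^2\rho n=\Theta(H)$. Choose $\gamma\to0$ with $\gamma^2H\to\infty$; unless stated otherwise, $\gamma=H^{-1/4}$. Our allowance for random fluctuations is $D=\gamma b\rho n$. It satisfies
$$\frac{D^2}{\rho n}=\Theta(\gamma^2H)\to\infty,\qquad D\to\infty,\qquad D=o(b\rho n),\qquad bD=o(H).\tag{2}$$

Consider an urn with $K$ wins and $M-K$ losses, drawn without replacement. A given sequence of $w$ wins and $l$ losses has probability $2^{-(w+l)}R(w,l)$, where
$$R(w,l)=2^{w+l}\,\frac{(K)_w\,(M-K)_l}{(M)_{w+l}}$$
and $(z)_k=z(z-1)\cdots(z-k+1)$. Thus $R$ is the likelihood ratio of the urn to a fair coin. The next lemma drives both the upper and the lower bounds.

**Lemma 3** *Suppose that $M\sim n$ and $a:=2K/M-1\sim b$.*

*(a) If $w+l\le(1-\eta)\rho n$ and $|w-l|\le D$, then $R(w,l)>0$ and $R(w,l)\ge\delta^{1-\eta/2}$.*

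*(b) If $(1+\eta)\rho n\le w+l\le(1-\eta)n$ and $w-l\le4D$, then $R(w,l)\le\delta^{1+\eta/4}$.*

**Proof:** Suppose a sequence has length $t$ and margin (wins minus losses) $d$. Appending a win or a loss multiplies $R$ by, respectively,
$$1\pm\frac{aM-d}{M-t}.\tag{3}$$
For $1\le h\le M-K$ we have
$$R(h,h)=\prod_{i=0}^{h-1}\Big(1-\frac{a^2}{(1-2i/M)^2}\Big)\cdot\prod_{i=0}^{h-1}\frac{M-2i}{M-2i-1}.$$
The second product lies between 1 and $M/(M-2h)$. The logarithm of the first is $-2\sum_i g(a/(1-2i/M))$. Comparing this monotone sum with an integral gives
$$e^{-MJ_a(2h/M)}\le R(h,h)\le\frac M{M-2h}\,e^{-MJ_a(2(h-1)/M)}.\tag{4}$$
Let $\rho'=\rho(a,\Lambda/M)$. By Lemma 2, $\rho'\sim\rho$.

(a) We have $w+l\le(1-3\eta/4)\rho'M$. Put $h=\min\{w,l\}$. By (4) and convexity, $R(h,h)$ is positive and at least $\delta^{1-3\eta/4}$. This also holds for $h=0$.

We reach $(w,l)$ by appending at most $D$ results. At each step $|d|\le D=o(aM)$ and $M-t\ge M\big(a+\frac{3\eta}4(1-a)\big)$. So the fraction in (3) is nonnegative, is $O_\eta(b)$, and is bounded away from 1. Together these steps multiply $R$ by at least $e^{-O_\eta(bD)}=e^{-o(H)}$. Since $H\le\Lambda$, the claim follows.

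(b) Assume $R(w,l)>0$. If $w<l$, then
$$\frac{R(w+1,l-1)}{R(w,l)}=\frac{K-w}{M-K-l+1}\ge1.$$
We may therefore assume $0\le w-l\le4D$. Positivity gives $l\le M-K$, and with (2) we get
$$(1+\eta/2)\rho'\le2(l-1)/M\le1-a.$$
In particular $\rho'<1-a$, so $\Lambda$ is finite and $J_a(\rho')=\Lambda/M$. By (4) and convexity, $R(l,l)=O_\eta(\delta^{1+\eta/2})$. The remaining wins number at most $4D$, and each multiplies $R$ by $1+O_\eta(b)$. Their total contribution is $e^{o(\Lambda)}$, which proves the claim. ∎

### 2.3 The shared poll

Let $L=\lceil(1+\eta)\rho n\rceil$. If $L>(1-\eta)n$, then $\rho\ge1-3\eta$. In that case both algorithms below just run MAX-WIN, at cost $(1+O(\eta))\rho\binom n2$. So assume $L\le(1-\eta)n$.

Give each pair of classes an independent uniform weight in $[0,1]$. The *poll* of class $i$ consists of the $L$ lightest pairs containing $i$. Its opponents form a uniformly random $L$-set. Let $X_i$ be the number of games that $i$ wins in its own poll.

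We first show that a strong class almost never polls badly.

**Lemma 4** *If $y\ge1/2$ and $x_i\ge(1+b)y$, then $\Pr[X_i\le yL+D]\le\delta/4$.*

**Proof:** Let $K=\lfloor(1+b)m/2\rfloor$, so that $K/s_i\le1/(2y)\le1$. Mark $K$ of the wins of $i$ uniformly at random. Let $Y$ count the marked games in its poll.

Given a value $X_i\le yL+D$, the variable $Y$ is hypergeometric with mean at most $L/2+D$ and variance at most $L/4$. By Chebyshev's inequality and (2), it is at most $L/2+2D$ with probability at least $1/2$.

Unconditionally, $Y$ is the number of wins in $L$ draws from the urn with $M=m$ and this $K$. We sum Lemma 3(b) over the at most $2^L$ sequences with margin at most $4D$, and obtain
$$\Pr[X_i\le yL+D]\le2\Pr[Y\le L/2+2D]\le2\delta^{1+\eta/4}\le\delta/4.\qquad∎$$

Next we show that the polls overlap almost perfectly and that few classes are overrated. Let $N$ be the number of distinct pairs in all the polls. Let $B$ be the number of classes with $X_i>x_iL+D$.

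**Lemma 5** *Uniformly over instances, $E(N)\le(1+o(1))nL/2$ and $E(B)=o(n)$. Moreover,*
$$\Pr\big[N>(1+\eta)nL/2\ \text{ or }\ B\ge\eta n\big]\le4^n\exp\Big(-\frac{\eta^2nD^2}{24L}\Big).$$

**Proof:** Call a pair *light* if its weight is at most $p=L/m$. Let $u_i$ and $v_i$ count the light pairs that $i$ wins and loses. Put
$$Z_i=|u_i-ps_i|+|v_i-p(m-s_i)|,\qquad Z=\sum_iZ_i.$$
The poll of $i$ and the set of light pairs containing $i$ are nested, and their sizes differ by at most $Z_i$. Hence $|X_i-x_iL|\le2Z_i$. There are at most $nL/2+Z/2$ light pairs, and at most $Z$ other pairs are polled. Thus
$$B\le2Z/D,\qquad N\le nL/2+3Z/2.$$
The variances of $u_i$ and $v_i$ are at most $L$, so $E(Z)\le2n\sqrt L$. With (2), this gives both expectations.

Since $D=o(L)$, the event in the last claim requires $Z\ge t:=\eta nD/2$. Choosing a sign for each of the $2n$ absolute values expresses $Z$ as the maximum of $4^n$ sums. Each has the form $\sum_e c_e(\mathbf 1[e\text{ is light}]-p)$ with fixed $|c_e|\le2$. Its terms are independent, and its variance is at most $2nL$. By Bernstein's inequality it reaches $t$ with probability at most
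$$\exp\Big(-\frac{t^2}{4nL+4t/3}\Big)\le\exp\Big(-\frac{t^2}{6nL}\Big).$$
A union bound finishes the proof. ∎

### 2.4 The two algorithms

For either choice of $b$ we have $b\le3(\alpha-1)$. So by (1) and Lemma 2(a), SELECT$(S,\delta/4)$ costs $O(|S|\rho n)$.

Algorithm TOP-POLL uses $b=\alpha-1$.

1. Draw the weights. If $N>(1+\eta)nL/2$, output any class and stop.
2. Compare all polled pairs. Let $S$ consist of the $\lceil\eta n\rceil$ classes with the largest $X_i$.
3. Output SELECT$(S,\delta/4)$.

**Theorem 3** *If (A) holds for $b=\alpha-1$ and $\Lambda=o(b^2n^2)$, then $Q_{\max}\le(1+o(1))\rho\binom n2$.*

**Proof:** Every run of TOP-POLL costs at most $(1+O(\eta))\rho\binom n2$. Take
$$\gamma=\max\{1/H,\ \Lambda/(nH)\}^{1/4}.$$
The hypotheses give $\gamma\to0$ and $\gamma^2H\to\infty$. Also $nD^2/L=\Theta(\gamma^2nH)$ grows faster than both $n$ and $\Lambda$, since $\Lambda\le\gamma^4nH$. So the event in Lemma 5 has probability at most $\delta/4$.

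Let $y=x_1/\alpha$, which is at least $1/2$ by Lemma 1. By Lemma 4, $X_1>yL+D$ except with probability $\delta/4$. All other classes have $x_i\le y$, so at most $B$ of them have $X_i>yL+D$. When $B<\eta n$, the winner therefore lies in $S$.

The total failure probability is at most $3\delta/4$. Since $\eta$ is arbitrary, the theorem follows. ∎

Algorithm CHECK-POLL uses $b=\alpha^2-1$.

1. Let $v=$ SELECT$([n],\eta)$ and compute $x_v$. Repeat until $x_v\ge\alpha/2$.
2. Put $y=x_v/\alpha$. Run a fresh shared poll, and let $S=\{v\}\cup\{i:X_i>yL+D\}$.
3. Let $u=$ SELECT$(S,\delta/4)$ and compute $x_u$. Output whichever of $u,v$ has the higher score.

**Theorem 4** *If (A) holds for $b=\alpha^2-1$, then $Q_{\exp}\le(1+o(1))\rho\binom n2$.*

**Proof:** If $v$ is the winner, the output is correct. Otherwise $x_1\ge\alpha x_v=(1+b)y$ and $y\ge1/2$. By Lemma 4, the winner then misses $S$ with probability at most $\delta/4$. So the failure probability is at most $\delta/2$.

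By Lemma 1, Step 1 accepts the winner whenever SELECT returns it. Hence this step takes fewer than two attempts on average, and $\Pr[v\ne1]\le\eta$. Its expected cost, together with that of computing $x_u$, is $O_\eta(n/b^2)=o(\rho n^2)$.

The poll costs at most $(1+o(1))nL/2$ on average. If $v=1$, all other classes have $x_i\le y$, so $|S|\le B+1$. Thus $E|S|\le\eta n+o(n)$, and the last call to SELECT costs $O(\eta\rho n^2)$ on average. The total is at most $(1+O(\eta))\rho\binom n2$, and $\eta$ is arbitrary. ∎

For example, take $\alpha=1.8$ and $\delta=1/n$. The bound proved in [2] is about $234\,n\log_2n$. Theorem 3 gives at most $(0.68+o(1))\,n\log_2n$ comparisons on every run. Theorem 2 gives $O(n)$ on average, with no error.

## 3 Lower bounds

In the lower bounds, classes are not numbered by score. We view an algorithm as a random decision tree that never repeats a comparison.

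### 3.1 The constants are optimal

**Lemma 6** *Under (A), with the corresponding choice of $b$, each of $Q_{\max}$ and $Q_{\exp}$ is at least $(1-o(1))\rho\binom n2$.*

**Proof:** Put $M=n-2$ and $U=M/2+\sqrt{n\ln n}+2$. Class $n$ is a *decoy* whose games are fixed as follows.

- For $Q_{\max}$, the decoy loses every game, and we set $K=\lceil\alpha U\rceil$.
- For $Q_{\exp}$, it wins exactly $K_0=\lceil\alpha U\rceil$ games, and we set $K=\lceil\alpha K_0\rceil$.

In both cases $2K/M-1=b+O(\sqrt{\ln n/n})\sim b$. So $K\le M$ and Lemma 3 applies.

Under the distribution $P_0$, all games among classes $1,\dots,m$ are decided by independent fair coins. Call these games *free*; each of these classes has $M$ of them. For $j\le m$, the distribution $P_j$ is the same, except that $j$ wins a uniformly random set of exactly $K$ of its free games.

Let $G$ be the event that no class wins more than $U-2$ free games. Hoeffding's inequality gives $P_0(G)\ge1-1/n$. Let $G_j\supseteq G$ be the event that no class wins more than $U-2$ of the free games not involving $j$. Under $P_j$, the event $G_j$ makes the instance $\alpha$-separated with winner $j$.

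Suppose that, for infinitely many $n$, a correct algorithm has cost bound $Q\le(1-2\eta)\rho\binom n2$. Let $C$ be its number of comparisons. We claim that
$$E_0(C\,\mathbf 1_G)\le Q.$$
For $Q_{\max}$, we may stop the algorithm after $Q$ comparisons on every input. For $Q_{\exp}$, every instance in $G$ is $\alpha$-separated, with the decoy as winner. The claim follows in both cases.

Let $w_j$ and $l_j$ count the free games of $j$ that the algorithm sees it win and lose. Put $t_0=(1-\eta)\rho n$. Since $\sum_j(w_j+l_j)\le2C$, Markov's inequality gives
$$\frac1m\sum_{j=1}^mP_0[G,\ w_j+l_j>t_0]\le\frac{2Q}{mt_0}\le1-\eta.$$
Under $P_0$, the successively revealed free games of $j$ are independent fair coins. By Kolmogorov's maximal inequality and (2),
$$P_0[w_j+l_j\le t_0,\ |w_j-l_j|>D]\le t_0/D^2=o(1).$$
Finally, the probability of outputting $j$ is at most $1/m$ on average over $j$. So for some $j$, the event
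$$F=G_j\cap\{w_j+l_j\le t_0,\ |w_j-l_j|\le D,\ \text{the output is not }j\}$$
has $P_0(F)\ge\eta/2$.

Condition on the algorithm's coins and on all games not involving $j$. These have the same law under $P_0$ and $P_j$, and they determine $G_j$. Each possible transcript then has likelihood ratio $R(w_j,l_j)$, because the free games of $j$ are exchangeable under $P_j$. Hence
$$P_j(F)=E_0\big(R(w_j,l_j)\mathbf 1_F\big).$$
By Lemma 3(a), this is positive and at least $\frac\eta2\delta^{1-\eta/2}$, so it exceeds $\delta$. But on $F$ the instance is $\alpha$-separated and the output is wrong, so $P_j(F)\le\delta$. This is a contradiction. ∎

Theorems 3 and 4 and Lemma 6 together give the main result.

**Theorem 5** *Let $\delta=\delta(n)\to0$, and let $\alpha=\alpha(n)>1$ satisfy $(\alpha-1)^2n/\ln n\to\infty$.*

*(a) If $\limsup\alpha<2$ and $\Lambda=o((\alpha-1)^2n^2)$, then*
$$Q_{\max}\sim\rho(\alpha-1,\Lambda/n)\binom n2.$$

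*(b) If $\limsup\alpha<\sqrt2$, then, with $\delta=0$ allowed,*
$$Q_{\exp}\sim\rho(\alpha^2-1,\Lambda/n)\binom n2.$$

When $\Lambda=o(b^2n)$, Lemma 2(c) reduces both expressions to $n\Lambda/\ln\frac1{1-b^2}$. These are the formulas in the table of Section 1.2.

### 3.2 Linear cost is necessary

We use the standard fact that the games among $k$ classes can be decided so that every score is $\lfloor(k-1)/2\rfloor$ or $\lceil(k-1)/2\rceil$. Call such an instance *balanced*.

**Theorem 6** *For all $1<\alpha\le2$ and $\delta\le1/3$, we have $Q_{\exp}\ge n/72$. Hence $Q_{\exp}=\Theta(n)$ when $\alpha\ge\sqrt2$.*

**Proof:** Add an undefeated class to a balanced instance on $m$ classes. The result is 2-separated. Relabel its classes uniformly at random.

Whenever the algorithm mentions a new label, in a comparison or in its output, the class behind it is uniform among those not yet mentioned. So the algorithm is correct within $n/12$ comparisons with probability at most $(n/6+1)/n\le1/2$. It must therefore make more than $n/12$ comparisons with probability at least $1/6$. ∎

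## 4 The transition at $\sqrt2$

The next theorem covers the range between Theorems 5(b) and 6.

**Theorem 7** *Let $4/3\le\alpha<\sqrt2$, $\theta=2-\alpha^2$, and $0\le\delta\le1/3$. Then, with absolute constants,*
$$Q_{\exp}=\Theta\Big(n+n\min\Big\{\theta n,\ \frac{\Lambda}{\ln(1/\theta)}\Big\}\Big).$$

**Proof:** *Upper bound.* As in Step 1 of CHECK-POLL, find a class $v$ with $x_v\ge\alpha/2$ in $O(n)$ expected comparisons. If $v$ is wrong, the winner loses at most $\theta m/2$ games. We search for a challenger, compute its score, and output the better of it and $v$. The search needs to succeed only when $v$ is wrong. We use the cheaper of two methods.

The first is the elimination of Beretta et al. [1]. Put $k=\lfloor\theta m/2\rfloor$. Keep comparing surviving classes that have not met, and discard a class at its $(k+1)$-st loss. This takes at most $(k+1)n$ comparisons. The final survivors have all met, so there are at most $2k+1$ of them. Compute their scores and take the best. The cost is $O(n+\theta n^2)$.

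The second method applies when $\delta>0$. If $\theta>2^{-16}$, run SELECT$([n],\delta)$. Otherwise let $L_0=\lceil32+16\Lambda/\ln(1/\theta)\rceil$. In round $r=1,2,\dots$, compare each survivor with $rL_0$ independent random opponents from the whole instance. Discard it if it loses more than one eighth of these games. Stop when at most one class is left.

Every class other than the winner has $x_i\le3/4$. By Hoeffding's inequality it survives a round with probability at most $e^{-L_0/32}\le1/2$. Every round involves such a class, so the expected cost is at most $2n\sum_r rL_02^{1-r}=O(nL_0)$.

If $v$ is wrong, the winner is discarded in round $r$ with probability at most $2^{rL_0}\theta^{rL_0/8}\le\theta^{rL_0/16}\le(\delta/2)^r$. These probabilities sum to at most $\delta$.

*Lower bound.* By Theorem 6 we may assume $\theta n\ge10$. Start from a balanced instance, and reverse losses of class 1 until its score is $\lceil\alpha n/2\rceil$. The resulting instance $T$ is $\alpha$-separated, since all other scores are at most $n/2$.

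Let $Q$ be the expected cost of a correct algorithm on $T$, and put $z=6Q/m$. Some class $j\ne1$ is seen to lose at most $Q/m$ games on average. So with probability at least $2/3-1/6=1/2$, the algorithm outputs 1 and sees at most $z$ losses of $j$.

Now let $k=\lfloor\theta n/4\rfloor\ge\theta n/8$. If $z>k/2$, then $Q=\Omega(\theta n^2)$ and we are done. Otherwise form $T'$ by keeping a uniformly random set of $k$ losses of $j$ and reversing the rest. No other score increases. Also $m-k\ge\alpha\lceil\alpha n/2\rceil$, because $\theta n/4\ge1+\alpha$. Thus $T'$ is $\alpha$-separated with winner $j$.

Any given set of at most $z$ losses of $j$ is kept with probability at least $(k/(2n))^z\ge(\theta/16)^z$. If all the observed losses are kept, the runs on $T$ and $T'$ coincide. Hence $\delta\ge\frac12(\theta/16)^z$. This forces $\delta>0$ and $z=\Omega(\Lambda/\ln(1/\theta))$, as required. ∎

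## 5 Conclusions

For fixed $\alpha<2$ and failure probability $n^{-c}$, the order $n\log n$ of POLL cannot be improved in the worst case, and the shared poll attains the best constant. In expectation, the separation can be used twice. This lowers the constant for $\alpha<\sqrt2$, and it removes both the logarithm and the error for $\alpha\ge\sqrt2$.

We have not determined the leading constant when $\delta$ is fixed, when $\alpha-1=O(\sqrt{\ln n/n})$, or, for the expected cost, when $\alpha$ approaches or exceeds $\sqrt2$. The worst-case constant for $\delta=0$ is also open; there Lemma 6 gives the lower bound $(2-\alpha-o(1))\binom n2$.
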